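\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\cF}{\mathcal{F}}

\title{Colour-Blind Regulation of Homophily in\\ Social Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Groups that compete for degree in a growing social network have an incentive to segregate. Can a regulator undo this without knowing who belongs to which group? We answer this question for the mixing game of Avin, Daltrophe, Lotker and Peleg, in which each group fixes in advance how likely its members are to accept partners of each colour, and a tree then grows by biased preferential attachment.

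Suppose that every newcomer is paid $b/d$, where $d$ is the degree of the vertex it joins. We prove that, for any number of groups of any sizes, the large-network game then has exactly one equilibrium, even among correlated equilibria, and that in it every group has homophily index $\min\{1,4/b\}$. All equilibria of the finite games converge to this one at a polynomial rate. They have no glass ceiling: each group asymptotically holds its proportional share of the vertices above any degree threshold that is $o(\sqrt n)$.

We also determine the full power of a colour-blind regulator who knows the group sizes and may make arbitrary payments. It can force all equilibria to converge to a given mixing matrix if and only if that matrix is invariant under exchanging groups of equal size. In contrast, for two groups of different sizes and any common differentiable reward for cross-group links, every pure equilibrium of the large-network game is segregated or has a glass ceiling.
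\end{abstract}

\section{Introduction}

\emph{Homophily}, the tendency to form ties within one's own group, is among the most robust findings about social networks~\cite{mcpherson}. When combined with preferential attachment~\cite{ba}, it can produce a \emph{glass ceiling}: a minority all but disappears from the set of high-degree vertices~\cite{glass}.

Avin, Daltrophe, Lotker and Peleg~\cite{adlp} gave a strategic explanation for homophily. In their game two groups choose how biased their members are, and the network then grows by \emph{biased preferential attachment}. If each group maximizes its sum of degrees, the only equilibrium is complete segregation. They also let a regulator reward links between the groups, and reported that the equilibrium jumps from perfect homophily to perfect heterophily as the reward grows. They left three problems open. Which rules give a regulator fine control over the equilibrium? What happens with more than two groups? And can a rule that does not discriminate between individuals secure fair representation and break the glass ceiling?

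In this paper we solve the first and third problems, for any number of groups. We keep the strategies of~\cite{adlp}: a group commits in advance to acceptance probabilities that depend only on the colour of the proposed partner. We take non-discrimination in a strong sense. Our regulator is \emph{colour-blind}: it watches the network grow, but is never told the colour of any vertex.

Such a regulator appears to be helpless. It cannot count the links between groups. Degree statistics do not help it either, since a perfectly segregated network and an unbiased one have the same limiting degree distribution in every group.

Our first result is that a very simple rule nevertheless works. The \emph{harmonic rule} pays each newcomer $b/d$, where $d$ is the current degree of the vertex it joins. In the large-network limit, the resulting game has a unique equilibrium (Theorem~\ref{thm:main}). In it, a newcomer links as though it stayed within its own group with probability $\min\{1,4/b\}$ and ignored colour otherwise. Thus a single number moves the society continuously from segregation towards unbiased mixing, and the regulator need not know how many groups there are or how large they are. Adding a flat charge per link received yields exactly unbiased mixing, and also heterophily. The equilibrium is strict, no coalition of groups can improve on it, and there is no other mixed or correlated equilibrium. The equilibria of the $n$-step games converge to it, and in them every group has its proportional share of the vertices of degree at least $\ell$, for any $\ell=o(\sqrt n)$ (Theorem~\ref{thm:top}). A large subsidy gives nearly unbiased mixing even when the groups have arbitrary bounded objectives, unknown to the regulator (Corollary~\ref{cor:robust}).

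Our second result describes everything that a colour-blind regulator can enforce if it knows the group sizes. A mixing matrix can be made the limit of all equilibria if and only if it is invariant under exchanging groups of equal size (Theorem~\ref{thm:all}). In particular, if the sizes are distinct, then \emph{every} mixing matrix can be enforced. Finally, we show that the remedy proposed in~\cite{adlp} fails for a minority and a majority. Under any common differentiable reward for the size of the cut, a pure equilibrium of the limit game is either segregated or has a glass ceiling (Theorem~\ref{thm:cut}).

Why does the harmonic rule work? It pays no more to an integrated society than to a segregated one. What it changes is the value of a deviation. A link into a group earns, on average, $b$ divided by the average degree of that group. If a segregated group sends a few links outside, then its own average degree drops, and the subsidy rises on all its remaining links. This gain is exhausted only when the links are spread widely enough. The lesson is that, in this game, a regulator can make segregation unstable without ever measuring it.

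\section{Related work}

The biased preferential attachment model and its glass ceiling are due to Avin et al.~\cite{glass}, and the game to~\cite{adlp}. For a fixed mixing matrix and finitely many types, Jordan~\cite{jordan} proved that the degree shares converge and found the degree distribution of each type; see also Antunes et al.~\cite{antunes}. The convex function in Section~\ref{sec:harmonic} is Jordan's Lyapunov function. Lemmas~\ref{lem:point}--\ref{lem:degrees} are versions of his results. We prove them because a game requires estimates that are uniform over all strategies.

Several papers study interventions against segregation or inequality. Luo, Nettasinghe and Krishnamurthy~\cite{luo} control segregation in a two-community edge formation game by recommending links between the communities. Dwork et al.~\cite{dwork} show that cross-group recommendations reduce inequality in a model of professional networks. Neuh\"auser et al.~\cite{neuhauser} change the group sizes and the homophily parameters of a growing network whose members are not strategic. All these interventions are defined in terms of group membership. Colour-blind policies have been studied in selection problems, where they act through observable traits that are correlated with colour~\cite{fryer}. The harmonic rule acts differently: at its equilibrium, degree and colour are asymptotically independent. Other related games explain preferential attachment itself as an equilibrium~\cite{unique}, or study network creation by homophilic agents~\cite{bullinger}.

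Some of our ingredients are familiar from other settings. Inverse degrees appear in the utilities of the co-author model~\cite{jw}, and they are the standard correction for degree-biased sampling~\cite{volz}. The incentive to spread one's links resembles that of a large user in competitive routing~\cite{orda}. Theorem~\ref{thm:top} uses the continuous-time embedding of urns~\cite{athreya}. Theorem~\ref{thm:all} concerns all equilibria of a mechanism, as in implementation theory~\cite{maskin}, and the auxiliary game in its proof is a variant of the guessing game~\cite{nagel}.

\section{Network and Game Model}

\subsection{Biased Preferential Attachment with $k$ Groups}

Fix $k\ge2$ colours and a probability vector $r=(r_1,\dots,r_k)$ with $\rmin=\min_i r_i>0$. We write $e_i$ for the $i$th unit vector, $\one$ for the all-ones vector, and $|\cdot|$ for the Euclidean norm of a vector or matrix. The letters $c,C$ denote positive constants that depend only on $r$ and may change from line to line.

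\begin{definition}[BPA model]
Let $\pi$ be a $k\times k$ stochastic \emph{mixing matrix}. The network $G_0$ is a fixed tree on $k$ vertices, coloured by a uniformly random bijection. To obtain $G_{t+1}$ from $G_t$, a \emph{newcomer} arrives and independently receives colour $i$ with probability $r_i$. It samples a vertex $u$ of $G_t$ with probability proportional to the degree $d_t(u)$. If $u$ has colour $j$, the newcomer links to $u$ with probability $\pi_{ij}$. Otherwise it samples again, until one link is formed.
\end{definition}

For $k=2$ this is the model of~\cite{adlp}. Let $n_t(j)$ and $d_t(j)$ be the number of vertices of colour $j$ in $G_t$ and the sum of their degrees, and let $d_t=2(t+k-1)$ be the total degree. The \emph{relative power} of group $j$ is
\[
Z_t(j)=\frac{d_t(j)}{r_j\,d_t}\in\Big[\frac1{d_t},\frac1{\rmin}\Big].
\]

We describe the $i$th row of $\pi$ by the probability vector $q_i$ with $q_{ij}=\pi_{ij}r_j/\sum_l\pi_{il}r_l$. This is a smooth bijective change of coordinates on the simplex. The matrix $Q$ with rows $q_i$ is called the \emph{profile}. A newcomer of colour $i$ links to colour $j$ with probability $P_{ij}(Z_t)$, and a given vertex $u$ of colour $j$ receives the next link with probability $\theta_j(Z_t)\,d_t(u)/d_t$, where
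\begin{equation}\label{eq:P}
P_{ij}(z)=\frac{q_{ij}z_j}{q_i\cdot z},\qquad
\theta_j(z)=\frac{1}{r_jz_j}\sum_i r_iP_{ij}(z).
\end{equation}
Thus $q_i$ is the distribution of the links of group $i$ when all groups have equal relative power.

For $\lambda_0\le\lambda\le1$, where $\lambda_0=-\rmin/(1-\rmin)$, let $Q^\lambda$ be the profile with rows
\[
q_i^\lambda=\lambda e_i+(1-\lambda)r .
\]
In this profile Coleman's homophily index~\cite{coleman}, $(q_{ii}-r_i)/(1-r_i)$, equals $\lambda$ for every group. The profile $Q^1$ is \emph{perfect homophily}, and $Q^0$ is \emph{unbiased} mixing.

\subsection{Regulated Network Games}

The players are the $k$ groups. Group $i$ chooses $q_i$, and then the network grows for $n$ steps.

\begin{definition}[Colour-blind rule]
A \emph{colour-blind rule} specifies, for each $n$, a real payment to every vertex of $G_n$ as a function of the uncoloured history $G_0,\dots,G_n$. The payoff of group $i$ in the \emph{$n$-step game} is
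\[
U_i^n(Q)=\frac1n\,\E\big[d_n(i)+\text{total payment to the vertices of colour }i\big].
\]
If these payoffs converge as $n\to\infty$, their limits define the \emph{limit game}.
\end{definition}

A random profile is a \emph{correlated $\varepsilon$-equilibrium} if no player $i$ can gain more than $\varepsilon$ in expectation by replacing $q_i$ with a measurable function of $q_i$. For $\varepsilon=0$ it is a \emph{correlated equilibrium}. Every pure or mixed Nash equilibrium is a correlated equilibrium. The payoffs $U_i^n$ are continuous in $Q$, so each $n$-step game has a mixed Nash equilibrium~\cite{glicksberg}. A rule \emph{implements} $Q^*$ if, for every choice of mixed Nash equilibria of the $n$-step games, the profile converges to $Q^*$ in probability.

\section{Harmonic Subsidy Game}\label{sec:harmonic}

\begin{definition}[Harmonic rule]
Let $b>0$ and $\tau\ge0$. Whenever a newcomer links to a vertex $u$ of $G_t$, the newcomer is paid $b/d_t(u)$ and $u$ is charged $\tau$.
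\end{definition}

The main case is the pure subsidy, $\tau=0$. Throughout this section we put
\begin{equation}\label{eq:lambda}
\lambda=\frac{4(1-\tau)}{b},\qquad Q^*=Q^{\min\{\lambda,1\}},
\end{equation}
and assume that $\lambda\ge\lambda_0$, which is automatic when $\tau\le1$. We first describe the network for an arbitrary profile.

\subsubsection*{The urn and its limit.}

The degree sums $d_t(j)$ form an urn that gains two balls per step. Its behaviour is governed by the function
\[
\Phi_Q(z)=\sum_j r_j\big(2z_j-\log z_j-\log(q_j\cdot z)\big),\qquad z\in(0,\infty)^k,
\]
whose partial derivatives are $\partial_j\Phi_Q(z)=r_j\big(2-1/z_j-\theta_j(z)\big)$. Its Hessian is at least $\mathrm{diag}(r_j/z_j^2)$, and is bounded on $[1/8,\infty)^k$ uniformly in $Q$.

\begin{lemma}\label{lem:point}
The function $\Phi_Q$ has a unique minimizer $z=z(Q)$. It is the only positive solution of
\begin{equation}\label{eq:balance}
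r_j(2z_j-1)=\sum_i r_iP_{ij}(z),\qquad j=1,\dots,k,
\end{equation}
and it has the following properties.
\begin{enumerate}
\item $r\cdot z=1$, and $1/2\le z_j\le1/\rmin$ for all $j$.
\item The map $Q\mapsto z(Q)$ extends smoothly to a neighbourhood of the set of profiles. In particular it is Lipschitz on that set.
\item $z(Q)=\one$ if and only if $\sum_ir_iq_i=r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function is strictly convex and tends to infinity at infinity and at the boundary of the orthant. So it has exactly one critical point, and~\eqref{eq:balance} is the equation $\nabla\Phi_Q=0$. Summing~\eqref{eq:balance} over $j$ gives $r\cdot z=1$, and its right side is nonnegative, so $z_j\ge1/2$. The second property follows from the implicit function theorem, as the Hessian is positive definite. The third holds because $P_{ij}(\one)=q_{ij}$.
\end{proof}

We call $Q$ \emph{fair} if $z(Q)=\one$. Every $Q^\lambda$ is fair. For $k=2$ fairness means $r_1q_{12}=r_2q_{21}$, so there are no other fair profiles.

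\begin{lemma}\label{lem:conv}
There is $\kappa\in(0,1/4)$, depending only on $r$, such that for every $Q$, every $j$ and every $t\ge1$, with $z=z(Q)$,
\[
\E|Z_t-z|+\E|\theta_j(Z_t)-\theta_j(z)|+\E\Big|\frac{n_t(j)}{d_t(j)}-\frac1{2z_j}\Big|+\max_i\E|P_{ij}(Z_t)-P_{ij}(z)|\le Ct^{-\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\cF_t$ denote the coloured history up to time $t$. The expected increment of $d_t(j)$ is $r_j+r_jZ_t(j)\theta_j(Z_t)$. Hence $|Z_{t+1}-Z_t|\le C/t$ and
\[
\E[Z_{t+1}(j)-Z_t(j)\mid\cF_t]=-\frac{Z_t(j)}{r_j\,d_{t+1}}\,\partial_j\Phi_Q(Z_t).
\]
Let $W_t=\Phi_Q(Z_t)-\Phi_Q(z)$. On $(0,1/\rmin]^k$ the Hessian is at least $\rmin^3I$, so
\[
c|Z_t-z|^2\le W_t\le C|\nabla\Phi_Q(Z_t)|^2 .
\]
Let $A_t$ be the event that $Z_t(j)\ge1/4$ for all $j$. Since $d_t(j)\ge n_t(j)$, the Chernoff bound gives $\Prb[A_t^c]\le Ce^{-ct}$. On $A_t$ all coordinates of $Z_{t+1}$ are at least $1/8$, and Taylor's formula gives
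\[
\E[W_{t+1}\mid\cF_t]\le W_t-\frac{|\nabla\Phi_Q(Z_t)|^2}{4d_{t+1}}+\frac C{t^2}\le\Big(1-\frac{2\kappa}t\Big)W_t+\frac C{t^2}
\]
for a small enough $\kappa\in(0,1/4)$. Outside $A_t$ we use the deterministic bound $W_{t+1}\le C\log(t+2)$. Therefore $\E W_{t+1}\le(1-2\kappa/t)\E W_t+C/t^2$. This yields $\E W_t\le Ct^{-2\kappa}$, which bounds the first term.

On $A_t$, the other three quantities are Lipschitz functions of $Z_t$ and $n_t(j)/d_t$, and $\E|n_t(j)/d_t-r_j/2|\le Ct^{-1/2}$. Outside $A_t$ they are at most $d_t$. This bounds the remaining terms.
\end{proof}

\subsubsection*{Degrees and the glass ceiling.}

Put $\beta_j=\beta_j(Q)=\theta_j(z)/2=1-1/(2z_j)\in[0,1)$. For $\beta\in[0,1]$ define
\[
p_\beta(\ell)=\frac{(\ell-1)!\,\beta^{\ell-1}}{(1+\beta)(1+2\beta)\cdots(1+\ell\beta)},\qquad \ell\ge1 .
\]
The \emph{mark} of a newcomer is the degree of its partner just before the link was formed. Let $N_t(j,\ell)$ be the number of vertices of colour $j$ and degree $\ell$ in $G_t$. Let $\hat\nu_t(m,\ell)$ be the fraction of the $t$ newcomers that have mark $m$ and degree $\ell$ in $G_t$. A colour-blind regulator can compute $\hat\nu_t$.

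\begin{lemma}\label{lem:degrees}
For fixed $j,m,\ell$, the following limits hold in $L^1$, uniformly in $Q$:
\[
\frac{N_t(j,\ell)}t\to r_jp_{\beta_j}(\ell),\qquad
\hat\nu_t(m,\ell)\to\nu_Q(m,\ell):=\sum_{i,j}r_iP_{ij}(z)\,p_{\beta_i}(\ell)\,(1-\beta_j)\,m\,p_{\beta_j}(m).
\]
\end{lemma}

\begin{proof}
Suppose that a count $0\le N_t\le t+k$ has bounded increments and satisfies
\[
\E[N_{t+1}-N_t\mid\cF_t]=a-a'\frac{N_t}{t+k}+\epsilon_t,
\]
where $a,a'\ge0$ are bounded and $\E|\epsilon_t|\to0$, uniformly in $Q$. Then $Y_t=N_t/(t+k)-a/(1+a')$ is bounded, has increments $O(1/t)$, and has drift $(\epsilon_t-(1+a')Y_t)/(t+k+1)$. Hence $\E Y_{t+1}^2\le(1-2/(t+k+1))\E Y_t^2+o(1/t)$, and $\E Y_t^2\to0$ uniformly in $Q$.

The expected increment of $N_t(j,\ell)$ is
\[
r_j\,1_{\{\ell=1\}}+\frac{\theta_j(Z_t)}{d_t}\big((\ell-1)N_t(j,\ell-1)-\ell N_t(j,\ell)\big).
\]
By Lemma~\ref{lem:conv} and induction on $\ell$, the previous paragraph applies with $a'=\ell\beta_j$. Here $a=r_j$ for $\ell=1$, and $a=(\ell-1)\beta_jr_jp_{\beta_j}(\ell-1)$ for $\ell>1$. This gives the first limit.

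The number of newcomers of colour $i$, mark $m$ and degree $\ell$ satisfies the same recursion, with the source term $r_i$ replaced by
\[
r_i\sum_jP_{ij}(Z_t)\frac{mN_t(j,m)}{d_t(j)}\longrightarrow r_i\sum_jP_{ij}(z)(1-\beta_j)\,m\,p_{\beta_j}(m).
\]
The same induction, followed by a sum over $i$, gives the second limit.
\end{proof}

The tail of the limiting distribution is $\sum_{\ell>L}p_\beta(\ell)=\prod_{m=1}^L m\beta/(1+m\beta)$. It has order $L^{-1/\beta}$ when $\beta>0$, and vanishes when $\beta=0$. If $Q$ is not fair, then $\beta_i<\beta_j$ for some $i,j$. The share of group $i$ among the vertices of degree above $L$ then tends to zero when $n\to\infty$ and then $L\to\infty$. In this sense \emph{every unfair profile has a glass ceiling}. On the other hand, all fair profiles have $\beta_j=1/2$ for every $j$, and hence the same $\nu_Q$. These statistics do not distinguish segregation from integration.

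\subsubsection*{Convergence of payoffs.}

With $z=z(Q)$, define
\begin{equation}\label{eq:V}
V_i(Q)=r_i\Big(\lambda(z_i-1)+\frac1{q_i\cdot z}-1\Big).
\end{equation}

\begin{lemma}\label{lem:payoff}
Under the harmonic rule, for every $Q$,
\[
\Big|U_i^n(Q)-r_i\Big(2-\tau+\frac b2\Big)-\frac b2V_i(Q)\Big|\le C(1+\tau+b)\,n^{-\kappa}.
\]
\end{lemma}

\begin{proof}
Given that a newcomer links to colour $j$, it chooses the vertex $u$ with probability $d_t(u)/d_t(j)$. Its expected subsidy is therefore exactly $b\,n_t(j)/d_t(j)$. By Lemma~\ref{lem:conv}, the expected subsidy of group $i$, averaged over the $n$ steps, is within $Cbn^{-\kappa}$ of
\begin{equation}\label{eq:subsidy}
b\,r_i\sum_j\frac{P_{ij}(z)}{2z_j}=\frac b2\cdot\frac{r_i}{q_i\cdot z}.
\end{equation}
The group receives $d_n(i)-n_n(i)+O(1)$ links. So its degree sum and its charges contribute $2r_iz_i-\tau r_i(2z_i-1)$, up to an error of $C(1+\tau)n^{-\kappa}$. Adding the two contributions and using~\eqref{eq:lambda} gives the claim.
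\end{proof}

The limit game is thus equivalent to the game with payoffs $V_i$. These payoffs vanish at every fair profile.

\subsubsection*{Existence and uniqueness of the equilibrium.}

The next lemma shows that unfairness lowers the total payoff, and that every group can protect itself against any loss.

\begin{lemma}\label{lem:guarantee}
For every profile $Q$, with $z=z(Q)$:
\begin{enumerate}
\item $\displaystyle\sum_iV_i(Q)=-\sum_jr_j\frac{(z_j-1)^2}{z_j}\le-\rmin^2\,|z-\one|^2$.
\item If $q_i=q_i^*$, then $V_i(Q)\ge0$, whatever the other rows are. If in addition $\lambda>1$, then $V_i(Q)\ge c\big(\sum_{m\ne i}q_{mi}\big)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:P} and~\eqref{eq:balance},
\[
\sum_i\frac{r_i}{q_i\cdot z}=\sum_j\frac1{z_j}\sum_ir_iP_{ij}(z)=2-\sum_j\frac{r_j}{z_j}.
\]
Since $r\cdot z=1$, we get $\sum_iV_i=1-\sum_jr_j/z_j=-\sum_jr_j(z_j-1)^2/z_j$. The inequality follows from $z_j\le1/\rmin$.

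If $\lambda\le1$, then $q_i^*\cdot z=\lambda z_i+1-\lambda$. So for every profile
\begin{equation}\label{eq:Vstar}
V_i(Q)=r_i\Big(q_i^*\cdot z+\frac1{q_i\cdot z}-2\Big).
\end{equation}
This is nonnegative when $q_i=q_i^*$, because $w+1/w\ge2$ for $w>0$.

If $\lambda>1$ and $q_i=q_i^*=e_i$, then $P_{ii}=1$. By~\eqref{eq:balance} and Lemma~\ref{lem:point},
\[
z_i-1=\frac1{2r_i}\sum_{m\ne i}r_mP_{mi}(z)\ge c\sum_{m\ne i}q_{mi}\ge0 .
\]
Hence $V_i\ge r_i(z_i+1/z_i-2)=r_i(z_i-1)^2/z_i$, which gives the claim.
\end{proof}

Lemma~\ref{lem:guarantee} forces every equilibrium to be fair. It remains to exclude the fair profiles other than $Q^*$. For $\lambda\le1$ we show that at such a profile, any group that is not playing $q_i^*$ gains by moving halfway towards it.

\begin{lemma}\label{lem:step}
Let $\lambda\le1$. Given a profile $Q$ and a player $i$, let $h=q_i^*-q_i$, and let $Q'$ be obtained from $Q$ by replacing $q_i$ with $q_i'=q_i+h/2$. Then
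\[
V_i(Q')\ge c|h|^2-C|z(Q)-\one|^2 .
\]
\end{lemma}

\begin{proof}
Write $z=z(Q)$ and $z'=z(Q')$, and put
\[
\psi(y)=\log\frac{q_i'\cdot y}{q_i\cdot y}=\log\Big(1+\frac{h\cdot y}{2\,q_i\cdot y}\Big),
\]
so that $\Phi_{Q'}=\Phi_Q-r_i\psi$. By~\eqref{eq:Vstar} and the inequalities $1/w-2\ge-w$ and $x\ge\log(1+x)$,
\begin{equation}\label{eq:gain}
V_i(Q')\ge r_i\,(q_i^*-q_i')\cdot z'=\frac{r_i}2\,h\cdot z'\ge(q_i\cdot z')\,r_i\psi(z').
\end{equation}
Since $z'$ minimizes $\Phi_{Q'}$ and $z$ minimizes $\Phi_Q$, every positive vector $y$ satisfies
\[
r_i\psi(z')\ge r_i\psi(y)+\Phi_Q(z')-\Phi_Q(y)\ge r_i\psi(y)-\big(\Phi_Q(y)-\Phi_Q(z)\big).
\]
Take $y=\one+\eta h$ with $0<\eta\le1/2$, so that $y\in[1/2,3/2]^k$. The coordinates of $h$ sum to zero, so $h\cdot y=\eta|h|^2\le1$. As $\log(1+x)\ge x/2$ on $[0,1]$, we get $\psi(y)\ge\eta|h|^2/6$. Moreover, $\nabla\Phi_Q(z)=0$ and the Hessian is bounded on $[1/2,\infty)^k$, so
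\[
\Phi_Q(y)-\Phi_Q(z)\le C|y-z|^2\le2C\eta^2|h|^2+2C|z-\one|^2 .
\]
Choosing $\eta$ small, depending only on $r$, gives $r_i\psi(z')\ge c|h|^2-C|z-\one|^2$. Substitute this in~\eqref{eq:gain} and use $1/2\le q_i\cdot z'\le1/\rmin$.
\end{proof}

\begin{lemma}\label{lem:stable}
Every correlated $\varepsilon$-equilibrium of the game with payoffs $V_i$ satisfies $\E|Q-Q^*|^2\le C\varepsilon$.
\end{lemma}

\begin{proof}
Each player may switch to $q_i^*$, so $\E V_i\ge-\varepsilon$ by the second part of Lemma~\ref{lem:guarantee}. By the first part, $\E|z(Q)-\one|^2\le C\varepsilon$.

Now choose one deviation for each player, and let $Q^{(i)}$ be the profile when only player $i$ deviates. Then
\begin{equation}\label{eq:dev}
\sum_i\E V_i(Q^{(i)})\le\sum_i\E V_i(Q)+k\varepsilon\le k\varepsilon .
\end{equation}
If $\lambda\le1$, use the deviations $q_i\mapsto(q_i+q_i^*)/2$. By Lemma~\ref{lem:step}, the left side of~\eqref{eq:dev} is at least $c\,\E|Q-Q^*|^2-C\varepsilon$. If $\lambda>1$, use the deviations $q_i\mapsto e_i$. By Lemma~\ref{lem:guarantee}, the left side is at least $c\,\E\sum_i(\sum_{m\ne i}q_{mi})^2$. This is at least $c\,\E|Q-Q^*|^2$, since $Q^*$ is the identity matrix and $Q$ is stochastic.
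\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider the harmonic rule with $\lambda=4(1-\tau)/b\ge\lambda_0$, for any $k\ge2$ and any $r$. Let $Q^*=Q^{\min\{\lambda,1\}}$.
\begin{enumerate}
\item In the limit game, $Q^*$ is a strict Nash equilibrium, and no coalition can increase its total payoff by deviating from it.
\item The limit game has no other correlated equilibrium.
\item Every correlated equilibrium of the $n$-step game satisfies
\[
\E|Q-Q^*|^2\le C\,\frac{1+\tau+b}{b}\,n^{-\kappa}.
\]
In particular, the rule implements $Q^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
All the $V_i$ vanish at $Q^*$. Suppose that a coalition deviates. By Lemma~\ref{lem:guarantee}, each outsider still gets at least zero, so the members together get at most $-\rmin^2|z-\one|^2\le0$. If exactly one row is changed, then $\sum_ir_iq_i\ne r$. Hence $z\ne\one$ by Lemma~\ref{lem:point}, and the deviator loses strictly.

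The second part is Lemma~\ref{lem:stable} with $\varepsilon=0$. By Lemma~\ref{lem:payoff}, a correlated equilibrium of the $n$-step game is a correlated $\varepsilon$-equilibrium for the payoffs $V_i$, with $\varepsilon=C(1+\tau+b)n^{-\kappa}/b$. So the third part also follows from Lemma~\ref{lem:stable}.
\end{proof}

A pure subsidy thus implements every homophily index in $(0,1]$. With $\tau=1$, any $b>0$ implements unbiased mixing, and $\tau>1$ gives the indices in $[\lambda_0,0)$. For two groups, the harmonic rules implement every fair profile. At equilibrium the net cost per newcomer tends to $b/2-\tau$. It can be recovered by a flat entry fee, which changes no incentive.

The regulator does not even have to know what the groups want.

\begin{corollary}\label{cor:robust}
In the $n$-step game, replace the term $\E[d_n(i)]/n$ in the payoff of each group by an arbitrary measurable function of the profile with values in $[0,M]$. Under the pure subsidy $b/d_t(u)$, every correlated equilibrium satisfies
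\[
\E|Q-Q^0|^2\le C\big(M/b+n^{-\kappa}\big).
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:subsidy}, the payoff of group $i$ is within $M+Cbn^{-\kappa}$ of $\frac b2(r_i+V_i)$, where $V_i$ is given by~\eqref{eq:V} with $\lambda=0$. Apply Lemma~\ref{lem:stable} with $\lambda=0$.
\end{proof}

This covers, for example, groups that maximize their share of PageRank or of betweenness, and groups with an intrinsic taste for their own kind. Different groups may have different objectives.

\subsubsection*{The top of the hierarchy.}

The glass ceiling of~\cite{glass} concerns degree thresholds that may grow with $n$. The polynomial rate in Theorem~\ref{thm:main} allows us to treat them as well.

\begin{theorem}\label{thm:top}
Fix a harmonic rule with $\lambda\ge\lambda_0$. For each $n$, let $G_n$ be generated by a profile drawn from any correlated equilibrium of the $n$-step game. Let $\ell=\ell(n)\ge1$ be integers with $\ell=o(\sqrt n)$, and let $T_i$ be the number of vertices of colour $i$ with degree at least $\ell$. Then for every $i$,
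\[
\frac{\ell(\ell+1)}{2n}\,T_i\longrightarrow r_i\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Markov's inequality, $|Q-Q^*|\le n^{-\kappa/4}$ with probability tending to one. Condition on such a $Q$. All the estimates below are uniform over this choice. Since $Q^*$ is fair, Lemmas~\ref{lem:point} and~\ref{lem:conv} give
\begin{equation}\label{eq:theta}
\E|\theta_j(Z_t)-1|\le Ct^{-\kappa/4},\qquad 1\le t\le n .
\end{equation}

We build the network in continuous time. Let $Y_{j,m}$, for $1\le j\le k$ and $m\ge1$, be independent rate-one Yule processes started from $1$. Thus $\Prb[Y_{j,m}(x)\ge\ell]=(1-e^{-x})^{\ell-1}$. The $m$th newcomer of colour $j$ gets a clock, which starts at zero and runs at speed $\theta_j(Z_t)$ while the network is $G_t$. Its degree is the value of $Y_{j,m}$ at the reading of its clock. The initial vertices are treated in the same way, with independent Yule processes started from their initial degrees. When the degree of a vertex of colour $j$ jumps, a newcomer is attached to it, and receives colour $l$ with probability proportional to $r_lP_{lj}(Z_t)$.

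A vertex $u$ of colour $j$ jumps at rate $\theta_j(Z_t)d_t(u)$, and these rates sum to $d_t$. Hence the jump chain is the BPA process, and the holding times are $\xi_t/d_t$, where the $\xi_t$ are independent standard exponentials, independent of the chain. When $G_n$ is formed, the clock of a vertex of colour $i$ that first appeared in $G_s$ reads
\[
H_s=\sum_{t=s}^{n-1}\theta_i(Z_t)\frac{\xi_t}{d_t}.
\]
Write $\theta_i\xi_t=1+(\xi_t-1)+(\theta_i-1)\xi_t$. Doob's inequality for the second term and~\eqref{eq:theta} for the third give, for $1\le s_0\le n$,
\[
\E\max_{s_0\le s\le n}\Big|H_s-\frac12\log\frac ns\Big|\le Cs_0^{-\kappa/4}.
\]
The colours of the newcomers are independent with law $r$. By the strong law of large numbers, the $m$th newcomer of colour $i$ arrives at step $(1+o(1))m/r_i$.

Fix $\eta>0$ and put $N_\pm=e^{\pm2\eta}r_in$. By the last two facts there is $m_0$ such that, for all large $n$, the following holds with probability at least $1-\eta$. The number of newcomers of colour $i$ lies between $N_-$ and $N_+$, and for each of them with index $m\ge m_0$, the clock is within $\eta$ of $\frac12\log(r_in/m)$. On this event $S_--m_0\le T_i\le S_++m_0$, where
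\[
S_\pm=\#\Big\{m\le N_\pm:\ Y_{i,m}\Big(\frac12\log\frac{N_\pm}m\Big)\ge\ell\Big\}.
\]
Each $S_\pm$ is a sum of independent indicators, with mean
\[
\sum_{m\le N_\pm}\Big(1-\sqrt{m/N_\pm}\Big)^{\ell-1}=N_\pm\int_0^1(1-\sqrt x)^{\ell-1}dx+O(1)=\frac{2N_\pm}{\ell(\ell+1)}+O(1).
\]
The mean tends to infinity, so $S_\pm/\E S_\pm\to1$ in probability by Chebyshev's inequality. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\section{General Regulation Game}

We now allow the rule to depend on $r$ and on an arbitrary target profile $Q^*$. Call $Q^*$ \emph{anonymous} if $q^*_{\sigma(i)\sigma(j)}=q^*_{ij}$ for all $i,j$ and every permutation $\sigma$ of the colours that preserves $r$. If the group sizes are distinct, every profile is anonymous.

\begin{theorem}\label{thm:all}
For any $k\ge2$ and any $r$, a profile $Q^*$ is implemented by some colour-blind rule if and only if it is anonymous.
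\end{theorem}

The difficulty is that the limiting degree statistics cannot separate two groups of equal relative power. We therefore use payoffs that vanish whenever such a tie occurs. Put
\[
\Delta(Q)=\min_{j\ne l}|z_j(Q)-z_l(Q)|,\qquad D_i=|q_i-q_i^*|^2,\qquad
u_i(Q)=\Delta(Q)\Big(\frac12\max_{j\ne i}D_j-D_i\Big).
\]

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\sigma$ preserve $r$. Relabelling a profile by $\sigma$ does not change the law of the uncoloured history, and under a colour-blind rule it only permutes the payoffs. So it maps equilibria of the $n$-step game to equilibria. If the rule implements $Q^*$, then a sequence of equilibria and its relabelled copy both converge to $Q^*$. Hence $Q^*$ is invariant under $\sigma$.

Conversely, let $Q^*$ be anonymous. Lemma~\ref{lem:realize} below gives a colour-blind rule whose payoffs converge uniformly to the continuous functions $r_iu_i$. Every weak limit point of a sequence of mixed Nash equilibria of the $n$-step games is then a mixed Nash equilibrium of the game with payoffs $u_i$. By Lemma~\ref{lem:guess} below, it is $Q^*$. Since the space of profiles is compact, the whole sequence converges to $Q^*$.
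\end{proof}

\begin{lemma}\label{lem:guess}
The only mixed Nash equilibrium of the game with payoffs $u_i$ is $Q^*$.
\end{lemma}

\begin{proof}
The profile $Q^*$ is an equilibrium, since a lone deviator gets $-\Delta D_i\le0$.

We claim that if, in some mixed profile, a player other than $i$ departs from $Q^*$ with positive probability, then $i$ has a strategy with positive expected payoff. Fix the other rows $q_{-i}$. The map $q_i\mapsto z(Q)$ has a smooth left inverse: equation~\eqref{eq:balance} expresses $P_{ij}(z)$ in terms of $z$ and $q_{-i}$, and $q_{ij}$ is proportional to $P_{ij}(z)/z_j$. Its derivative at $q_i^*$ is therefore an isomorphism from $\{h:\one\cdot h=0\}$ onto $\{y:r\cdot y=0\}$. None of the functionals $y_j-y_l$, $j\ne l$, vanishes identically on the latter space. So for almost every $p$ in the simplex, the direction $h=p-q_i^*$ satisfies
\[
\liminf_{\varepsilon\downarrow0}\frac{\Delta(q_i^*+\varepsilon h,\,q_{-i})}{\varepsilon}>0 .
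\]
By Fubini's theorem, a single $h$ has this property for almost every $q_{-i}$ under the given mixed profile. Along this direction $D_i=O(\varepsilon^2)$. Fatou's lemma now gives $\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\E u_i(q_i^*+\varepsilon h,q_{-i})>0$, which proves the claim.

Consider a mixed equilibrium other than $Q^*$. Let $R>0$ be the largest of the essential suprema of $D_1,\dots,D_k$, attained by player $i$.

Suppose first that another player also departs from $Q^*$ with positive probability. By the claim, player $i$ has a positive equilibrium payoff, so almost every pure strategy that it uses has a positive expected payoff. But with positive probability it uses strategies with $D_i>R/2$, and these earn at most zero. This is a contradiction.

Suppose next that every $j\ne i$ plays $q_j^*$. Such a player earns $\frac12\E[\Delta D_i]$, which is positive by the claim. Then player $i$ earns $-\E[\Delta D_i]<0$, although $q_i^*$ would earn zero. This is again a contradiction.
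\end{proof}

\begin{lemma}\label{lem:realize}
If $Q^*$ is anonymous, there is a colour-blind rule for which $U_i^n\to r_iu_i$ uniformly in $Q$, for every $i$.
\end{lemma}

\begin{proof}
\emph{Step 1: the functions $\beta\mapsto p_\beta(\ell)$, $\ell\ge1$, span a dense subspace of $C[0,1]$.}
By partial fractions, they span the same space as the functions $1/(1+\ell\beta)$, $\ell\ge1$. Let a finite signed measure $\omega$ on $[0,1]$ annihilate this space. The function $w\mapsto\int(1+w\beta)^{-1}d\omega(\beta)$ is analytic for $\mathrm{Re}\,w>-1$, bounded for $\mathrm{Re}\,w>0$, and zero at all positive integers. These zeros violate the Blaschke condition for the half-plane, so the function vanishes identically. Its Taylor coefficients at $0$ are, up to sign, the moments of $\omega$. Hence $\omega=0$, and density follows from the Hahn--Banach theorem.

\emph{Step 2: $u_i(Q)$ is determined by the pair $(\nu_Q,\beta_i(Q))$.}
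Let $\mu_Q$ be the measure on $[0,1)^2$ that puts mass $r_iP_{ij}(z)$ at $(\beta_i,\beta_j)$, for all $i,j$. Then
\[
\nu_Q(m,\ell)=m\int p_\beta(\ell)\,p_{\beta'}(m)\,(1-\beta')\,d\mu_Q(\beta,\beta').
\]
By Step~1, the products $p_\beta(\ell)p_{\beta'}(m)$ span a dense subspace of $C([0,1]^2)$. So $\nu_Q$ determines $\mu_Q$, whose first marginal is $\sum_ir_i\delta_{\beta_i}$.

Suppose that $\nu_Q=\nu_{Q'}$ and $\beta_i(Q)=\beta_{i'}(Q')$. If the common marginal has fewer than $k$ atoms, then $\Delta(Q)=\Delta(Q')=0$, and both payoffs vanish. Otherwise, matching the atoms gives a permutation $\sigma$ that preserves $r$, sends $i$ to $i'$, and carries the values $z_j$ and $P_{jl}(z)$ of $Q$ to those of $Q'$. These values determine the profile, so $q'_{\sigma(j)\sigma(l)}=q_{jl}$. Since $Q^*$ is anonymous, $u_{i'}(Q')=u_i(Q)$.

\emph{Step 3: the rule.}
Let $K=[0,1]^{\mathbb N\times\mathbb N}$, a compact metrizable space. The map $(Q,i)\mapsto(\nu_Q,\beta_i(Q))\in K\times[0,1]$ is continuous on a compact space, so it is a quotient map onto its closed image. By Step~2 and the Tietze extension theorem, there is a continuous function $F$ on $K\times[0,1]$ with $u_i(Q)=F(\nu_Q,\beta_i(Q))$. Given $\delta>0$, the Stone--Weierstrass theorem and Step~1 provide continuous functions $F_1,\dots,F_L$ on $K$ such that
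\[
\Big|F(\nu,\beta)-\sum_{\ell\le L}F_\ell(\nu)\,p_\beta(\ell)\Big|\le\delta\qquad\text{on }K\times[0,1].
\]
Put $F_\ell=0$ for $\ell>L$. Pay each vertex of degree $\ell$ in $G_n$ the amount $F_\ell(\hat\nu_n)-\ell$. This rule is colour-blind, and it gives
\[
U_i^n(Q)=\E\sum_{\ell\le L}\frac{N_n(i,\ell)}n\,F_\ell(\hat\nu_n).
\]
By Lemma~\ref{lem:degrees} and the uniform continuity of the $F_\ell$, this converges uniformly in $Q$ to $r_i\sum_{\ell\le L}p_{\beta_i}(\ell)F_\ell(\nu_Q)$, which is within $\delta$ of $r_iu_i(Q)$. Letting $\delta$ tend to zero slowly enough with $n$ gives the required rule.
\end{proof}

\section{Cut Reward Game}

Finally, we return to the regulator of~\cite{adlp}, who sees the colours and gives two groups a common reward for the links between them. The limiting fraction of such links is $\phi(Q)=r_1P_{12}(z)+r_2P_{21}(z)$. We allow any differentiable reward $g:[0,1]\to\mathbb R$, so that the limit payoffs are
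\[
2r_iz_i(Q)+g(\phi(Q)),\qquad i=1,2.
\]
Up to scaling, the utility of~\cite{adlp} with weight $\gamma\in(0,1]$ is the case $g(\phi)=(1-\gamma)\phi/\gamma$.

\begin{theorem}\label{thm:cut}
Let $k=2$ and $r_1\ne r_2$, and let $g$ be differentiable. Every pure Nash equilibrium of the limit game with cut reward $g$ is either perfect homophily or unfair.
\end{theorem}

\begin{proof}
Assume $r_1<r_2$. Let $\alpha=r_1z_1$, $f_1=r_1P_{12}(z)$ and $f_2=r_2P_{21}(z)$. Then $z_2=(1-\alpha)/r_2$, and~\eqref{eq:balance} reads $f_1=f_2+2(r_1-\alpha)$. At a fair profile other than perfect homophily, $\alpha=r_1$ and $f_1=f_2=f$ for some $0<f\le r_1$. Suppose that this profile is an equilibrium, and put
\[
s_i=\frac{f\,(1-f/r_i)}{r_1r_2},\qquad\text{so that}\qquad 0\le s_1<s_2<\frac1{r_2}<2 .
\]
With $q_2$ fixed, $f_2$ is a function of $\alpha$, and~\eqref{eq:P} gives $f_2'(r_1)=s_2$. Player~1 can realize every $\alpha\in(0,1)$ for which $f_1=f_2(\alpha)+2(r_1-\alpha)$ lies in $[0,r_1]$. Its payoff is then $2\alpha+g\big(2f_2(\alpha)+2(r_1-\alpha)\big)$, whose derivative at $\alpha=r_1$ is $2-2g'(2f)(1-s_2)$. Since $s_2<2$, a small increase of $\alpha$ is always feasible. A small decrease is feasible if $f<r_1$. Hence
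\[
g'(2f)(1-s_2)\ge1,\qquad\text{with equality if } f<r_1 .
\]
Player~2 can move in both directions, because $0<f<r_2$. The same computation gives $g'(2f)(1-s_1)=1$.

If $f<r_1$, the two equalities force $s_1=s_2$, a contradiction. If $f=r_1$, then $s_1=0$ and $g'(2f)=1$. This forces $s_2\le0$, again a contradiction.
\end{proof}

The assumption $r_1\ne r_2$ is needed. For $r_1=r_2=1/2$ and $g(\phi)=2\phi$, a player with degree share $\alpha$ who faces an unbiased opponent has $\phi=1-\alpha$, so its payoff is constant. Unbiased mixing is then an equilibrium. This is the case $\gamma=1/3$, so the uniqueness of perfect heterophily stated in~\cite{adlp} for all $\gamma<1/2$ does not hold in the limit game. None of our proofs uses that statement.

\section{Discussion}

In the mixing game, a regulator does not need to see colours in order to control homophily. An inverse-degree subsidy selects the homophily index, keeps all groups proportionally represented up to degrees $o(\sqrt n)$, and is the same rule for every population. If the group sizes are known, the only limit on a colour-blind regulator is that it cannot break the symmetry between groups of equal size. By comparison, a differentiable reward for the cut uses more information, and still cannot move a minority and a majority to a pure equilibrium that is both mixed and fair.

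These conclusions rest on the assumptions of the game. Each newcomer forms one link, strategies are fixed in advance, and groups filter partners by colour only. A group that could also filter by degree would exploit the harmonic rule by seeking out leaves. It would be interesting to know what a colour-blind regulator can achieve against such strategies, or against strategies that change over time. For finite $n$ we prove that all equilibria are close to the target; we do not prove that there is only one, and we have not optimized the exponent $\kappa$. Finally, unlike Theorem~\ref{thm:main}, Theorem~\ref{thm:all} gives no bound on the payments or on the rate of convergence. We leave open which targets beyond the profiles $Q^\lambda$ can be implemented with bounded payments.

\end{document}
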